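# The Limit of Large Stopping Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Many players receive private signals about a common state, choose when to stop, and see how many others have stopped. We describe the limit of the symmetric equilibria of such games as the number of players grows. We assume finitely many states, continuous summable payoffs, and private likelihood ratios that are continuous and bounded at each stage. The limit is a continuum game in which each wave of exits emits a public signal, Poisson or Gaussian, whose precision is determined in equilibrium. Every limit of symmetric equilibria is an equilibrium of this game, which therefore always has one. Conversely, with linearly independent signal laws and a public lottery, each of its equilibria is a limit of near equilibria. In almost every two-stage game with enough, but finitely many, first signals and purely informational interaction, its first waves are limits of exact equilibria. Gaussian waves occur robustly, in exact equilibria, in a bandit game with three types of machines. A positive fraction of the players leaves without revealing whether the machine is good, although the usual continuum model predicts full revelation.

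KEYWORDS: stopping games, one-arm bandit, large games, social learning, mean field limit.

## Introduction

Consider a large group of agents engaged in the same uncertain activity. Each learns from his own experience, may give up once and for all, and sees how many others have given up. It is customary to replace such a group by a continuum, as in Caplin and Leahy [CL94]. The fraction of agents who stop is then a function of the state, and the others learn the value of this function and nothing else.

Salomon [Sal] asked whether this is a faithful picture of a large finite group. He studied the bandit game of Rosenberg, Solan and Vieille [RSV07], which has two states and common preferences. Apart from a boundary case, he found an alternative for the first stage at which anybody leaves. Either a positive fraction leaves and the state is revealed, or the expected number of exits stays bounded. In the second case this number is asymptotically Poisson if the equilibrium is symmetric. So the continuum model is not always the limit of large games, and one would like to know what the limit is.

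Aggregate randomness has been analysed in several particular models. Chamley and Gale [CG94] and Chamley [Cha04] consider investors who receive a single initial signal. Murto and Välimäki describe the symmetric equilibrium of an exit game with conclusive good news [MV11], and of a timing game with many ordered states [MV13]. These analyses rank the players from the most pessimistic to the most optimistic.

General limit theorems come from the theory of mean field games. Carmona, Delarue and Lacker [CDL17] identify the limits of timing games in which information is exogenous. Players observe each other in Nutz, San Martin and Tan [NST20] and in Lacker [Lac20], but have no hidden common state to infer. Kalai and Shmaya [KS18] allow a hidden state, and rely on a noisy public outcome that varies continuously with aggregate play. The difficulty here is that the information in an exactly observed aggregate is discontinuous. This is familiar from rational expectations (Kreps [Kre77]) and from mean field games with observed payments (Bertucci [Ber22]).

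Our claim is that the limit is a continuum game with one more ingredient: each wave of exits emits a public signal. If the number of exits stays bounded, the signal is a Poisson variable. If it grows without bound, the signal discloses a cell of a partition of the states, together with a Gaussian variable whose mean depends on the state. The Poisson intensity and the Gaussian means are unknowns of the equilibrium problem. We call its solutions *wave equilibria*.

We work with finitely many states and private likelihood ratios that are bounded at each stage. No order on states or signals is needed, preferences may differ, and payoffs may depend continuously on the fraction of active players. We prove that every limit of symmetric equilibria is a wave equilibrium, over the whole infinite horizon. With linearly independent signal laws and a public lottery, we prove conversely that every wave equilibrium is a limit of near equilibria. This is a strong form of approximate equilibrium, in which those who leave must be nearly right however few they are. We obtain a converse with exact equilibria only for a generic class of two-stage games. Asymmetric equilibria are not treated.

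The Gaussian case is absent from the alternative of [Sal], and it appears as soon as the bandit has three types. We give an open set of such games in which the continuum model predicts that the first wave reveals the state. In some exact equilibria of all large games, however, the first wave is of order $N$ and its mean differs only by order $\sqrt N$ between a good and a bad state. This resembles the confounded learning of Smith and Sørensen [SS00], but it takes place within a single wave. The informativeness of that wave adjusts to keep some players indifferent, in the spirit of Grossman and Stiglitz [GS80]. Martinelli [Mar06] obtains a Gaussian limit by a different mechanism, in elections with costly information.

Poisson and Gaussian limits of statistical experiments are classical (Le Cam [LeC86]). So is the device of smoothing a count and stabilizing its variance (see Carter [Car02]). The plan of proving a limit theorem by weak convergence, with an approximate converse, follows [CDL17]. Our contribution is to determine which experiments are compatible with the players' incentives, and to realize them along the whole play.

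Section 1 presents the model and states the results. Section 2 explains the main ideas, and Section 3 contains the proofs. Three technical lemmas are proved in the appendix.

## 1 Model and results

### 1.1 Model

There are $N+1$ players, numbered $0,\dots,N$. The state $\Theta$ belongs to a finite set $\Omega$ with $K$ elements, and the common prior has full support. At each stage $t\ge1$:

1. an independent uniform variable $U_t$ on $[0,1]$ is drawn publicly;
2. each active player observes a private signal $x_t$ in a compact metric space $X_t$;
3. each active player stays, or leaves for good;
4. the number $k_t$ of exits is announced.

A private history is $z_t=(x_1,\dots,x_t)\in Z_t=X_1\times\dots\times X_t$. Given $\Theta=\theta$, private histories are i.i.d. across players, and $z_t$ has a density $L_t^\theta$ with respect to $\nu_t=\chi_1\otimes\dots\otimes\chi_t$. Here $\chi_t$ is a probability on $X_t$ with full support.

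A player who stays at stage $t$ earns $r_t(\Theta,z_t,y_{t+1})$, where $y_{t+1}$ is the fraction of his $N$ opponents who are still active after that stage. A player who has left earns nothing. Players learn only from their signals and from public announcements.

**Assumption A.**

- **(A1)** *Each $L_t^\theta$ is continuous and positive.*
- **(A2)** *Each $r_t$ is continuous, and $\sum_t\|r_t\|_\infty<\infty$.*
- **(A3)** *The functions $L_1^\theta$, $\theta\in\Omega$, are linearly independent.*

(A1) and (A2) are always in force. We say so when (A3) is needed. With two states, (A3) only means that the first signal is informative.

**Remarks**

- In a bandit game, $x_t$ is the $t$-th payoff of the machine, and $r_t$ is $\delta^{t-1}$ times its mean payoff. Everybody takes the first draw. If likelihood ratios are bounded, (A1) holds once each payoff is replaced by its vector of likelihoods. Unbounded ratios, as in the exponential examples of [Sal], are not covered.
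- If leaving at stage $t$ means investing and yields $\delta^tv(\Theta)$, take $r_t=-\delta^t(1-\delta)v(\Theta)$.
- Signals may include tastes and private shocks. The dependence on $y_{t+1}$ allows congestion or complementarities.
- Players are free to ignore the lotteries $U_t$. They are included because players can coordinate on the last digits of a large count.

### 1.2 Equilibria and near equilibria

The public history at stage $t$ is $h_t=(U_1,k_1,\dots,k_{t-1},U_t)$. A strategy is a sequence of Borel functions $\sigma_t(h_t,z_t)$, which give the probability of leaving. We only consider symmetric profiles.

For a measure $m$ on $Z_t$, write $|m|$ for its mass and $m[\theta]=\int L_t^\theta\,dm$. Along each public history, a strategy defines measures

$$m_1=\nu_1,\qquad \mu_t=\sigma_t(h_t,\cdot)\,m_t,\qquad m_{t+1}=(m_t-\mu_t)\otimes\chi_{t+1}.\tag{1}$$

In state $\theta$, a player facing this history reaches stage $t$ with probability $m_t[\theta]$, and leaves at that stage with probability $\mu_t[\theta]$.

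We look at the game through the eyes of a player who has not left. Let $\mathbf P$ be the law of play when players $1,\dots,N$ follow $\sigma$ and player 0 always stays. While a positive fraction is active, this is asymptotically the actual law of the public history (section 3.1.2). Let $n_t=Ny_t$ be the number of his opponents who reach stage $t$, and let $\pi_t=\mathbf P(\Theta=\cdot\mid h_t)$.

His payoff from staying with private history $z$, and playing optimally afterwards, is $W_t(z)/\sum_\theta\pi_t(\theta)L_t^\theta(z)$, where

$$W_t(z)=\mathbf E\Big[L_t^\Theta(z)\,r_t(\Theta,z,y_{t+1})+\int W_{t+1}^+(z,x)\,\chi_{t+1}(dx)\ \Big|\ h_t\Big].\tag{2}$$

Lemma 3.1 specifies the solution. Define

$$e_t=\frac1{|\mu_t|}\int W_t^+\,d\mu_t+\int W_t^-\,d(m_t-\mu_t),$$

where the first term is $0$ if $\mu_t=0$. It measures the average mistake of those who leave. The second term measures the mistakes of those who stay. The profile is a Nash equilibrium if and only if $e_t=0$ a.s. for all $t$.

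**Definition 1.** *A sequence of symmetric profiles, indexed by $N$, is a sequence of near equilibria if $e_t\to0$ in probability for each $t$.*

Near equilibria are $\varepsilon_N$-equilibria with $\varepsilon_N\to0$. The division by $|\mu_t|$ is essential. Without it, a vanishing fraction of players could leave against their interest and disclose the state at a negligible average cost.

The *outcome* of a profile is the law of $\big(\Theta,(\mu_t,y_t,y_t\pi_t)_{t\ge1}\big)$. It records who leaves, when, and what the crowd believes as long as there is a crowd. We use weak topologies throughout. The expected payoff is a continuous function of the outcome, by the left side of (3) below.

### 1.3 Wave equilibria

#### 1.3.1 A first example

Take a bandit with two equally likely types and $\delta=1/2$. The machine pays $14$ or $-13$. The probability of $14$ is $2/3$ in the High state and $1/3$ in the Low state, so the mean payoffs are $5$ and $-4$.

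After a first payoff of $14$, staying is dominant. After $-13$, staying is worth $2/3$ if the first wave reveals the state. It is worth at most $-1/3$ if that wave reveals nothing, even if the second wave reveals everything.

With a continuum of players there is therefore no equilibrium. If a positive fraction of the unlucky players leaves, the state is revealed and they should have stayed. If none leaves, they should have left. In a large finite game a Poisson number of them leaves, as in [Sal]. The limit model must keep track of such players, although they have mass zero.

#### 1.3.2 Definition

Let $m\le\nu_t$ describe the active players. A *wave* consists of:

- a measure $0\le\mu\le m$, and a probability $\rho$ on $Z_t$ such that $\mu=|\mu|\rho$;
- a size $\lambda\in[0,\infty]$, with $\lambda=\infty$ if $\mu\ne0$ and $\lambda=0$ if $m=0$;
- a partition $\mathcal P$ of $\Omega$ such that $\theta\mapsto\rho[\theta]$ is constant on each cell;
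- a vector $g\in\mathbf R^\Omega$.

The probability $\rho$ describes those who leave, even when their mass is zero. In state $\theta$ the wave emits the following signal $Y$.

- If $\mu=m$, the crowd is gone and there is no signal.
- If $\mu\ne m$ and $\lambda<\infty$, then $Y$ is **Poisson** with mean $\lambda\rho[\theta]$.
- If $\mu\ne m$ and $\lambda=\infty$, then $Y=(\mathcal P(\theta),\,g(\theta)+\xi)$, where $\mathcal P(\theta)$ is the cell of $\theta$ and $\xi$ is standard **Gaussian**.

Suppose that a wave is chosen at each stage as a Borel function of $H_t=(U_1,Y_1,\dots,Y_{t-1},U_t)$, and that $m_t$ evolves as in (1). Put $y_t=m_t[\Theta]$, which is a.s. a function of $H_t$. Define $\pi_t$, $W_t$ and the outcome as before, with $H_t$ in place of $h_t$.

**Definition 2.** *Such a choice of waves is a wave equilibrium if, almost surely and for all $t$:*

- **(E1)** *if $\lambda_t>0$, then $W_t\le0$ $\rho_t$-almost everywhere;*
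- **(E2)** *$W_t\ge0$ $(m_t-\mu_t)$-almost everywhere.*

The usual continuum model is the special case in which only fractions are observed: $\lambda_t=0$ whenever $\mu_t=0$, the cells are the level sets of $\rho_t[\cdot]$, and $g_t=0$. We then speak of a *continuum equilibrium*.

#### 1.3.3 Results

**Theorem 1.1.**

*(i) Every sequence of near equilibria, and in particular every sequence of symmetric Nash equilibria, has a subsequence whose outcomes converge. Every such limit is the outcome of a wave equilibrium.*

*(ii) Under (A3), the outcome of every wave equilibrium is the limit of the outcomes of a sequence of near equilibria, with one profile for each $N$.*

The example above has no continuum equilibrium. Wave equilibria do not share this defect.

**Corollary 1.2.** *Every game satisfying (A1) and (A2) has a wave equilibrium.*

With two states and common interests there is no Gaussian noise, and the alternative of [Sal] holds at every stage.

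**Corollary 1.3.** *Assume (A3) and $\Omega=\{\overline\theta,\underline\theta\}$. Assume that signals are independent across stages given the state, that $r_t$ does not depend on $z_t$, and that $r_t(\overline\theta,\cdot)>0>r_t(\underline\theta,\cdot)$. In every wave equilibrium, the first wave of infinite size, if there is one, either empties the game or reveals the state. In each earlier wave with $\lambda_t>0$, the ratio of the two Poisson means is $\min_zL_t^{\overline\theta}(z)/L_t^{\underline\theta}(z)$.*

### 1.4 Exact equilibria and Gaussian aggregate behaviour

We do not claim that part (ii) holds with exact equilibria in every game (see Remark 1 in section 3.2.2). It does hold generically for the first wave when only that wave carries useful information.

Call a game a *two-stage game* if $X_1$ is finite with at least $K$ elements, $r_t=0$ for $t\ge3$, and $r_1,r_2$ do not depend on the active fraction. We let two things vary: the laws $f_\theta$ of the first signal, and a bonus $b(x_1)$ added to $r_1$. The law of later signals given $(\Theta,x_1)$ is kept fixed.

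**Theorem 1.4.** *In a two-stage game, the following holds for Lebesgue-almost every $(f,b)$. For each wave equilibrium whose first wave does not depend on $U_1$, there are exact symmetric equilibria, one for each large $N$, for which $\mu_1$, the law of $(\Theta,\pi_2)$ and the payoff converge to those of the wave equilibrium.*

Our last result shows that Gaussian waves cannot be left out, even in the stationary bandit game with common preferences. Take $\delta=1/2$ and three equally likely types of machines. A machine pays $\alpha$, $\beta$ or $\gamma$, with the following probabilities.

| Type | $\alpha=-17/6$ | $\beta=-39/2$ | $\gamma=73/6$ | Mean payoff |
|---|---|---|---|---|
| $G$ | 0.2 | 0.1 | 0.7 | $6$ |
| $B$ | 0.1 | 0.4 | 0.5 | $-2$ |
| $B'$ | 0.8 | 0.1 | 0.1 | $-3$ |

**Theorem 1.5.**

*(a) This game has continuum equilibria, and in all of them the first wave reveals the state.*

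*(b) For every $N\ge900$ it has an exact symmetric equilibrium in which the probabilities $p(\theta)$ of leaving at the first stage satisfy*

$$p(G)\ge 7/30,\qquad 0.15\le\sqrt N\,\big(p(B)-p(G)\big)\le6 .$$

*The payoff of this equilibrium is at least $1/30$ below the continuum payoff.*

*Both statements persist, with other constants, under all small changes of the prior, the discount factor, the three payoffs and their probabilities.*

In any limit of these equilibria, the first wave has the cell $\{G,B\}$, with $g(G)\ne g(B)$.

## 2 Sketch of the proofs

### 2.1 From the finite game to waves

Given the state and the public history, the number of exits is binomial. The arcsine transformation turns a binomial variable with a large variance into a unit Gaussian variable around a known centre. Along a subsequence, either the mean count is bounded, or any two centres are at a finite or an infinite distance. This gives the two kinds of signals.

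The value of a stopping problem is not continuous under weak convergence of the information. We therefore take the limit of the value functions together with the beliefs and the strategies. Equation (2) survives the passage to the limit and identifies the limit value.

### 2.2 From waves to the finite game

A Gaussian wave requires exit probabilities that are tuned to within $N^{-1/2}$ in all states at once. Each such adjustment disturbs the later stages. We let most players follow the wave equilibrium, and keep a vanishing fraction in reserve. At stage $t$, a fraction about $N^{-1/(t+2)}$ of the population is drawn from the reserve and leaves, with private histories close to $\rho_t$. These scales increase with $t$. Hence a relatively negligible change in the composition of this group can cancel all earlier disturbances and produce the prescribed means.

### 2.3 Why Gaussian waves are robust

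Equality of the exit fractions in two states is one equation, and looks like a coincidence. But when it holds, a new unknown appears, namely the difference of the two Gaussian means. In Theorem 1.5, the probability of leaving after $\beta$ solves the equation, and the new unknown makes these players indifferent. The proof of Theorem 1.4 extends this count to any number of states.

## 3 Proofs

### 3.1 Preliminary results

#### 3.1.1 Values

Put $R_t=\sum_{s\ge t}\|r_s\|_\infty$.

**Lemma 3.1.** *Consider any probability space carrying $\Theta$, a filtration $(\mathcal F_t)$ and variables $y_t\in[0,1]$. Read (2) with $\mathcal F_t$ in place of $h_t$.*

*(a) There is a unique adapted solution with $W_t\in C(Z_t)$ and $|W_t|\le R_t\sum_\theta L_t^\theta$. It is the uniform limit of the solutions $W^T$ obtained by backward induction from $W^T_{T+1}=0$. Each $W_t$ takes its values in a compact subset of $C(Z_t)$. This subset and the rate of convergence depend only on the game.*

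*(b) For all adapted measures of the form (1),*

$$\mathbf E\sum_t\int L_t^\Theta r_t\,d(m_t-\mu_t)=\mathbf E\int W_1^+d\nu_1-\mathbf E\sum_t\Big[\int W_t^+d\mu_t+\int W_t^-d(m_t-\mu_t)\Big].\tag{3}$$

*Proof.* We have $\int L_{t+1}^\theta(z,x)\chi_{t+1}(dx)=L_t^\theta(z)$. Backward induction shows that $W^T$ satisfies the bound in (a). It also gives
$$|W_t^T-W_t^{T'}|\le R_{T+1}\sum_\theta L_t^\theta\qquad(t\le T\le T'),$$
and the same estimate with any solution satisfying the bound in place of $W^{T'}$. This proves existence, uniqueness and the rate.

The modulus of continuity of $W_t^T$ is at most the sum over $t\le s\le T$ of the moduli of the functions $L_s^\theta r_s$, taken uniformly in $\theta$ and $y$. The possible values of $W_t$ are thus bounded and equicontinuous, and the Arzelà–Ascoli theorem applies.

By (2), the $t$-th term on the left of (3) equals
$$\mathbf E\int W_t\,d(m_t-\mu_t)-\mathbf E\int W_{t+1}^+dm_{t+1}.$$
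The first integral is $\int W_t^+dm_t$ minus the bracket in (3). The sum telescopes, and $\int W_t^+dm_t\le KR_t\to0$. $\square$

The left side of (3) is the payoff of player 0. The rule "leave if and only if $W_t<0$" makes every bracket vanish, which gives the description of Nash equilibria in section 1.2. The same telescoping shows that the brackets with $t>T$ contribute at most $(K+1)R_{T+1}$. Hence near equilibria are $\varepsilon_N$-equilibria.

#### 3.1.2 What a count reveals

Along a given public history, a player's exit date depends only on his own signals and randomization. So, given $\Theta$, the lotteries and the past exits, the private histories of players $1,\dots,N$ remain independent. Those of the active players have law $L_t^\Theta m_t/m_t[\Theta]$. Therefore, given $\Theta=\theta$ and $h_t$,

$$k_t\sim\mathrm{Bin}\big(n_t,p_t(\theta)\big),\qquad p_t(\theta)=\mu_t[\theta]/m_t[\theta],$$

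with $p_t=0$ if $m_t=0$. Since

$$y_{t+1}-m_{t+1}[\Theta]=(1-p_t(\Theta))(y_t-m_t[\Theta])-\frac{k_t-n_tp_t(\Theta)}N,$$

we get

$$\mathbf E\,\big|y_t-m_t[\Theta]\big|\le \frac t{2\sqrt N}.\tag{4}$$

If $\mathbf Q$ is the actual law of $(\Theta,h_t)$, symmetry gives $m_t[\Theta]\,d\mathbf P=\frac{n_t+1}{N+1}\,d\mathbf Q$. By (4), the two laws are asymptotically equal on any event where $y_t$ is bounded away from zero.

Put $\varphi_n(u)=2\sqrt n\arcsin\sqrt{u\wedge1}$.

**Lemma 3.2.** *Let $n\to\infty$. For $\theta$ in a subset $\Omega'$ of $\Omega$, let $k\sim\mathrm{Bin}(n,p_n(\theta))$, with $\limsup p_n(\theta)<1$.*

*(a) If $np_n(\theta)\to a<\infty$, then $k$ converges in total variation to a Poisson variable with mean $a$.*

*(b) Suppose that $np_n(\theta)\to\infty$ for all $\theta\in\Omega'$. Let $\mathcal P$ be a partition of $\Omega'$. Give each cell $C$ a centre $c_n(C)$, and suppose that the distances between centres tend to infinity and that*
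$$\varphi_n(p_n(\theta))-c_n(\mathcal P(\theta))\to g(\theta).$$
*Let $S=\varphi_n\big(\frac{k+U}{n+1}\big)$, with $U$ uniform and independent, and let $C^*$ be the cell whose centre is nearest to $S$. Then $Y=(C^*,S-c_n(C^*))$ is a one-to-one function of $k+U$. In each state $\theta\in\Omega'$ it converges in total variation to $(\mathcal P(\theta),g(\theta)+\xi)$.*

The proof is in the appendix. We use total variation because it preserves conditional expectations.

**Lemma 3.3.** *Let $\mathbf P,\mathbf P'$ be probabilities on the same space, $\mathcal G$ a sub-$\sigma$-field, and $|F|\le1$. Let $\bar F$ be a version of $\mathbf E[F\mid\mathcal G]$ with $|\bar F|\le1$. Then*
$$\mathbf E'\big|\mathbf E'[F\mid\mathcal G]-\bar F\big|\le2\|\mathbf P-\mathbf P'\|_1.$$

*Proof.* Let $s$ be the sign of $\mathbf E'[F\mid\mathcal G]-\bar F$. The left side is $\mathbf E'[s(F-\bar F)]$, while $\mathbf E[s(F-\bar F)]=0$. $\square$

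#### 3.1.3 Smoothing and existence

Under (A3) there are continuous functions $D_\theta$ of the first signal such that $\int D_\theta L_t^{\theta'}d\nu_t=\mathbf 1_{\theta=\theta'}$ for all $t$. It suffices to take the dual basis of $(L_1^\theta)$ in its span in $L^2(\nu_1)$.

The probability $\rho$ of a wave may be singular. We need to replace it by a density while keeping every equality $\rho[\theta]=\rho[\theta']$.

**Lemma 3.4.** *Assume (A3). For each $t$ and $\eta\in(0,1)$ there are a constant $M$ and Borel functions $\tilde\rho_\eta$ on $Z_t$, depending measurably on the probability $\rho$, such that*

$$\eta/2\le\tilde\rho_\eta\le M,\qquad\int L_t^\theta\tilde\rho_\eta\,d\nu_t=(1-\eta)\rho[\theta]+\eta\quad\text{for all }\theta .$$

*Moreover $\tilde\rho_\eta\nu_t\to\rho$ weakly as $\eta\to0$.*

**Lemma 3.5.** *For every $N$ the game has a symmetric Nash equilibrium.*

Both lemmas are proved in the appendix.

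### 3.2 Main theorems

#### 3.2.1 Theorem 1.1, limits are wave equilibria

Take a sequence of near equilibria. In the game with $N$ opponents, put $\lambda_t=N|\mu_t|$, and put $\rho_t=\mu_t/|\mu_t|$, or $\rho_t=\nu_t$ if $\mu_t=0$. Let

$$d_t(\theta,\theta')=\varphi_{n_t}(p_t(\theta))-\varphi_{n_t}(p_t(\theta')),\qquad S_t^N=(\pi_t,y_t,\mu_t,\rho_t,\lambda_t,W_t,d_t).$$

Let $\lambda_t$ range over $[0,\infty]$ and the entries of $d_t$ over $[-\infty,\infty]$. By Lemma 3.1, $S^N_t$ then lies in a compact metric space that does not depend on $N$. From any subsequence we can extract one along which $(\Theta,S_1^N,S_2^N,\dots)$ converges in law.

From now on, a superscript $N$ marks the finite game and its absence marks the limit. Let $\mathcal F_t=\sigma(S_1,\dots,S_t)$. Note that $m_t$ is a continuous function of $\mu_1,\dots,\mu_{t-1}$.

*Step 1: beliefs, values and incentives.* Let $F$ be a continuous function of $(S_1,\dots,S_t)$. The identity $\mathbf E[F\mathbf 1_{\Theta=\theta}]=\mathbf E[F\pi_t(\theta)]$ holds for each $N$, hence in the limit. So $\pi_t$ is the conditional law of $\Theta$ given $\mathcal F_t$.

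In the same way, multiply (2) by $F$ for a fixed $z$ and take expectations. This shows that $W$ solves (2) for $(\mathcal F_t)$. It satisfies the bound of Lemma 3.1, so it is the value function.

By (4), $y_t=m_t[\Theta]$. The relation $\mu_t=|\mu_t|\rho_t$ is closed. Since $|\mu^N_t|/(1+\lambda_t^N)\le1/N$, we have $\lambda_t=\infty$ whenever $\mu_t\ne0$. Finally, the continuous function

$$(\lambda_t\wedge1)\int W_t^+d\rho_t+\int W_t^-d(m_t-\mu_t)$$

is at most $e_t^N$ in the finite game. It vanishes in the limit, which gives (E1) and (E2).

*Step 2: the signal.* Let $\Omega_t$ be the support of $\pi_t$. Since $y_t$ and $m_t$ are $\mathcal F_t$-measurable and $y_t=m_t[\Theta]$, almost surely $m_t[\theta]=y_t$ for all $\theta\in\Omega_t$.

By Skorokhod's theorem, we may assume that $(S_1^N,\dots,S_t^N)$ converges almost surely. Work on the event $\{\mu_t\ne m_t\}$. There $y_t>0$, so $n_t^N\to\infty$. For $\theta\in\Omega_t$,

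$$p_t^N(\theta)\to\frac{\mu_t[\theta]}{y_t}<1,\qquad n_t^Np_t^N(\theta)=\lambda_t^N\rho_t^N[\theta]\,\frac{y_t^N}{m_t^N[\theta]}\to\lambda_t\rho_t[\theta].$$

Here $\rho_t[\theta]>0$ by (A1). If $\lambda_t<\infty$, Lemma 3.2(a) applies.

Suppose that $\lambda_t=\infty$. As $d_t$ is a limit of differences, "$d_t(\theta,\theta')$ is finite" is an equivalence relation on $\Omega_t$. Let $\mathcal P_t$ consist of its classes, with the other states as singletons. Let $\theta_C$ be the first element of the class $C$. Put $g_t(\theta)=d_t(\theta,\theta_C)$ for $\theta\in C$, and $g_t=0$ outside $\Omega_t$.

If $\theta,\theta'\in\Omega_t$ and $\rho_t[\theta]\ne\rho_t[\theta']$, then

$$|d_t^N(\theta,\theta')|\ge2\sqrt{n_t^Np_t^N(\theta')}\,\left|\sqrt{p_t^N(\theta)/p_t^N(\theta')}-1\right|\to\infty,$$

because the ratio tends to $\rho_t[\theta]/\rho_t[\theta']$. So $\rho_t[\cdot]$ is constant on cells, and we have defined a wave. Lemma 3.2(b) applies with centres $\varphi_{n^N_t}(p_t^N(\theta_C))$. In the cases where $\mathcal P_t$ and $g_t$ play no role, take singletons and $g_t=0$.

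Let $Q_t$ be the law of the posterior obtained from the prior $\pi_t$ and the signal of this wave. The conditional law of $\pi_{t+1}^N$ given $h_t$ is a function of $(S^N_1,\dots,S^N_t)$. By Lemmas 3.2 and 3.3 it converges to $Q_t$, since the states outside $\Omega_t$ have vanishing weight. Now pass to the limit in
$$\mathbf E\big[F\cdot|m_t-\mu_t|\cdot F'(\pi_{t+1})\big]$$
for continuous $F$ and $F'$. This shows that, on $\{\mu_t\ne m_t\}$, the conditional law of $\pi_{t+1}$ given $\mathcal F_t$ is $Q_t$.

*Step 3: after the crowd has gone.* Let $\tau\le\infty$ be the first stage with $\mu_t=m_t$. In the finite game a few players may remain after $\tau$ and learn from each other. We show that this information can be discarded.

Put $\lambda_t=0$ for $t>\tau$, and let $W'$ be the value function for $\mathcal F_t'=\mathcal F_{t\wedge\tau}$. The outcome is unchanged, because $\mu_t=0$ and $y_t=0$ for $t>\tau$.

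Backward induction on the finite-horizon solutions, with Jensen's inequality, gives $W_t'\le\mathbf E[W_t\mid\mathcal F_t']$. So $W'_t\le W_t$ on $\{t\le\tau\}$, and (E1) holds for $W'$.

The sequence $(\mu_t)$ is adapted to $(\mathcal F'_t)$. By (3) and Step 1, its payoff is $\mathbf E\int W_1^+d\nu_1$, which is at least $\mathbf E\int(W_1')^+d\nu_1$. Applying (3) to $W'$, we find that all the brackets vanish. So (E2) holds for $W'$ as well.

*Step 4: representation.* On $\{t<\tau\}$ and given $\mathcal F_t$, compare $(\Theta,\pi_{t+1})$ with the pair formed by the state and the posterior after the signal of the wave. The second coordinates have the same law, by Step 2. In both pairs, the second coordinate is the conditional law of the first. So the two pairs have the same law.

Moreover $S_1$ is independent of $\Theta$, and $S_{t+1}$ is independent of $\Theta$ given $\mathcal F_t$ and $\pi_{t+1}$. Any probability kernel into a compact metric space can be realized as a Borel function of its argument and a uniform variable (see [Kal02]). We can therefore generate the process stopped at $\tau$ as follows. Draw $S_1$ from $U_1$. While $t<\tau$, draw the signal $Y_t$, compute $\pi_{t+1}$ by Bayes' rule, and draw the rest of $S_{t+1}$ from $U_{t+1}$.

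The waves are now Borel functions of $H_t$; on exceptional null sets we use the wave of size zero. The conditional law of $(\Theta,S_{(t+1)\wedge\tau})$ given $H_t$ is the same as it was given $\mathcal F_t'$. So $W'$ solves (2) for these histories, and we have a wave equilibrium with the required outcome. $\square$

#### 3.2.2 Theorem 1.1, wave equilibria are limits

Fix a wave equilibrium. Choose Borel versions of $\pi_t$, $y_t$ and $W_t$ on all histories $H_t$, and let $\Omega_t$ be the support of $\pi_t$. Call $H_t$ *regular* if $m_t[\theta]=y_t$ for all $\theta\in\Omega_t$. Almost every history is regular.

For $N\ge3$, put

$$\varepsilon=1/\log N,\qquad\kappa_t=N^{-1/(t+2)}\quad(t\ge0).$$

Choose $\eta=\eta_N\to0$ so slowly that, for each $t$ and all large $N$, the functions of Lemma 3.4 lie between $1/\log N$ and $\log N$. Write $\tilde\rho_t$ for the function associated with $\rho_t$.

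*Step 1: the strategy.* The players translate their public history into a history $H_t$ of the limit game. They split each public lottery into two independent uniform variables. One is copied into $H_t$, and the other is available to smooth the preceding count.

If the wave at $H_t$ has $\mu_t=m_t$, everybody leaves. Otherwise they play so that

$$\mu_t^N=(1-\varepsilon)\mu_t+\psi_t\,\nu_t,$$

for a function $\psi_t$ defined below. Call $\psi_t$ *admissible* if
$$0\le\psi_t\le\min(\kappa_t\log^2N,\;2^{-t}\varepsilon).$$
If the definition gives a function that is not admissible, or if $n_t=0$, we use $\psi_t=0$ instead. Until everybody leaves, we then have

$$m_t^N=(1-\varepsilon)m_t+\Big(\varepsilon-\sum_{s<t}\psi_s\Big)\nu_t\ \ge\ \mu_t^N.\tag{5}$$

So a jointly measurable version of $d\mu_t^N/dm_t^N$ is a strategy.

If $\lambda_t<\infty$, put $\psi_t=\lambda_t\tilde\rho_t/N$ and $Y_t=k_t$.

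If $\lambda_t=\infty$, write $n=n_t$ and put

$$\bar y=(1-\varepsilon)y_t+\varepsilon,\qquad v(\theta)=(1-\varepsilon)\mu_t[\theta]+\kappa_t\big((1-\eta)\rho_t[\theta]+\eta\big).$$

The function $v$ is constant on the cells of $\mathcal P_t$. Let $C_1,C_2,\dots$ be the cells that meet $\Omega_t$. Define their centres, and target probabilities for $\theta\in\Omega_t$, by

$$c(C_j)=\varphi_n\big(v(C_j)/\bar y\big)+j\log N,\qquad p(\theta)=\sin^2\frac{c(\mathcal P_t(\theta))+g_t(\theta)}{2\sqrt n}.$$

Finally put

$$\psi_t=\kappa_t\tilde\rho_t+\sum_{\theta\in\Omega_t}\big(p(\theta)\,m_t^N[\theta]-v(\theta)\big)D_\theta.\tag{6}$$

If this function is admissible, the exit probability $\mu_t^N[\theta]/m_t^N[\theta]$ is exactly $p(\theta)$ for each $\theta\in\Omega_t$. The players compute $Y_t$ from $k_t$ as in Lemma 3.2(b), with these centres. If $n=0$, they give $Y_t$ a fixed value.

In all cases, $H_t$ determines the actual public history up to uniform variables that were never used. So the two histories carry the same information.

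*Step 2: one stage.* Fix a regular $H_t$ with $\mu_t\ne m_t$, and let $N\to\infty$. The estimates of this step are uniform over admissible $\psi_1,\dots,\psi_{t-1}$ and over the values of $n_t$ with $|n_t/N-y_t|\le2\varepsilon$. Let $\theta\in\Omega_t$. By (5),

$$m_t^N[\theta]=\bar y+O(\kappa_{t-1}\log^2N).$$

If $\lambda_t<\infty$, then $\psi_t$ is eventually admissible and $n_tp_t^N(\theta)\to\lambda_t\rho_t[\theta]$. Lemma 3.2(a) applies.

Suppose that $\lambda_t=\infty$. Then $v(\theta)/\bar y\to\mu_t[\theta]/y_t<1$. Since $\sin^2$ is Lipschitz,
$$p(\theta)=v(\theta)/\bar y+O(N^{-1/2}\log N).$$
As $\kappa_{t-1}\ge N^{-1/2}$, the sum in (6) is

$$O(\kappa_{t-1}\log^2N)=o(\kappa_t/\log N).\tag{7}$$

So $\psi_t$ is eventually admissible. Also $np(\theta)\to\infty$, because $v(\theta)$ is at least a constant times $\kappa_t$. For large $N$ the argument of the sine lies in $[0,\pi/2]$, so that
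$$\varphi_n(p(\theta))=c(\mathcal P_t(\theta))+g_t(\theta).$$

It remains to check that the centres move apart. If $\rho_t[\cdot]$ has the same value on two cells, their centres differ by at least $\log N$. If not, the ratio of the two values of $v$ has a limit other than $1$. The centres then differ by at least a constant times $\sqrt{N\kappa_t}$, minus $K\log N$. So Lemma 3.2(b) applies.

In both cases, the law of $Y_t$ in state $\theta$ converges in total variation to that of the signal of the wave.

Furthermore, if $\lambda_t>0$, then

$$\mu_t^N/|\mu_t^N|\to\rho_t.\tag{8}$$

When $\mu_t=0$, this follows from Lemma 3.4 and (7). When $\mu_t\ne0$, it follows from $\mu_t^N\to\mu_t$. The latter argument also covers the stage at which $\mu_t=m_t\neq0$.

*Step 3: all stages.* We show by induction that the law of $(\Theta,H_t)$ in the finite game converges in total variation to its law in the wave equilibrium. For $t=1$ the laws are equal.

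Assume the claim at stage $t$. With probability tending to $1$, the history $H_t$ is regular and $\Theta\in\Omega_t$. By (5), $|m_t^N[\Theta]-m_t[\Theta]|\le\varepsilon$. With (4), this gives $|n_t/N-y_t|\le2\varepsilon$ with probability tending to $1$. Step 2 and dominated convergence then prove the claim at stage $t+1$. When $\mu_t=m_t$, no information is produced in either game, and the next active fraction is zero in both.

*Step 4: incentives.* Evaluate the objects of the limit game at the translated history. The differences $y_t^N-y_t$, $m_t^N-m_t$ and $\mu_t^N-\mu_t$ tend to $0$ in probability. So does $\pi_t^N-\pi_t$, by Step 3 and Lemma 3.3. Hence the outcomes converge.

Apply Lemma 3.3 to (2), going backwards from a finite horizon $T$. The difference between the finite-horizon values of the two games tends to $0$ in probability at each $z$. By Lemma 3.1(a), we may let $T\to\infty$ and make the convergence uniform in $z$. Thus $\|W_t^N-W_t\|_\infty\to0$ in probability.

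If $\lambda_t=0$, then $\mu_t^N=0$. If $\lambda_t>0$, then (8) and (E1) show that the first term of $e_t^N$ tends to $0$. The second term tends to $0$ by (E2). So we have a sequence of near equilibria. $\square$

**Remark 1.** In an exact equilibrium, those who leave at stage $t$ were also right to stay before. This can be built into both definitions: add $\sum_{s<t}\int W_s^-d\rho_t$ to $e_t$ when $\mu_t\neq0$, and require in (E1) that $W_s\ge0$ $\rho_t$-a.e. for $s<t$. Part (ii) then holds with the same proof. So does part (i) for limits in which the crowd almost surely never disappears, since Step 3 of section 3.2.1 is then not needed.

#### 3.2.3 The corollaries

Corollary 1.2 follows from Lemma 3.5 and Theorem 1.1(i).

*Proof of Corollary 1.3.* Consider a stage $t$ before which all waves had finite size. Then $m_t=\nu_t$, and $\pi_t$ has full support. Put $\ell=L_t^{\overline\theta}/L_t^{\underline\theta}$.

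Backward induction in (2) shows that $W_t=L_t^{\underline\theta}\,w_t(\ell)$ with $w_t$ nondecreasing. In fact $w_t$ is strictly increasing, because the first term of (2) contributes the positive slope $\mathbf E[\mathbf 1_{\Theta=\overline\theta}\,r_t\mid H_t]$.

Suppose that $\lambda_t>0$ and $\mu_t\ne\nu_t$. By (E1) and (E2), there is a cutoff $\ell^*$ such that $\ell\le\ell^*$ $\rho_t$-a.e. and $\ell\ge\ell^*$ $(\nu_t-\mu_t)$-a.e.

If $\lambda_t<\infty$, then $\mu_t=0$. So $\ell\ge\ell^*$ everywhere, and $\rho_t$ is carried by the minimizers of $\ell$. This gives the ratio of the means.

If $\lambda_t=\infty$, it suffices to exclude $\rho_t[\overline\theta]=\rho_t[\underline\theta]$. This equality implies $\ell^*\ge1$. It also implies $(\nu_t-\mu_t)[\overline\theta]=(\nu_t-\mu_t)[\underline\theta]$, hence $\ell^*\le1$. The two equalities then force $\ell=1$ $\nu_t$-a.e., which contradicts (A3). $\square$

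#### 3.2.4 Theorem 1.4

Take $\nu_1$ uniform. At stage 2 each player faces a one-shot decision, whatever the others do at that stage. So we only need to find the first-stage exit probabilities $\sigma_z$, for $z\in X_1$.

The value of staying after $z$ has the form $w_z=b(z)+\Phi_z$. Here $\Phi_z$ does not depend on $b$. It depends on the wave only through the laws of its signal, and it is Lipschitz in these laws for the total variation distance.

*Step 1: genericity.* For a partition $\mathcal P$, put $d(\mathcal P)=K-|\mathcal P|$, and let $\theta_C$ be the first element of the cell $C$. The possible signals form finitely many families, each with a parameter $x$ in an open subset of some $\mathbf R^d$:

- no information, with $d=0$;
- for each nonempty $J\subset X_1$, the Poisson signals with means $\sum_{z\in J}x_zL_1^\theta(z)$, where $x\in(0,\infty)^J$;
- for each $\mathcal P$, the Gaussian signals with $x=g$, normalized by $g(\theta_C)=0$, so that $d=d(\mathcal P)$.

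In each family, $\Phi$ is locally Lipschitz in $x$. We use two consequences of Rademacher's theorem and the area formula (see [EG92]). A locally Lipschitz image of $\mathbf R^d$ in $\mathbf R^{d+1}$ is null. For a locally Lipschitz map from $\mathbf R^d$ to $\mathbf R^d$, the points without an invertible derivative have a null image. So, for every $f$ and almost every $b$:

**(G1)** In each family and at each $x$, the set $I=\{z:w_z=0\}$ has at most $d$ elements. If $|I|=d\ge1$, then $(w_z)_{z\in I}$ has an invertible derivative at $x$.

For a partition $\mathcal Q$ and a set $A\subset X_1$, let $\Delta(A)\in\mathbf R^{d(\mathcal Q)}$ have the coordinates $f_\theta(A)-f_{\theta_C}(A)$, for $C\in\mathcal Q$ and $\theta\in C\setminus\{\theta_C\}$. If $A_1,\dots,A_j$ are nonempty, disjoint and do not cover $X_1$, the numbers $f_\theta(A_i)$ can be varied independently. So, for almost every $f$:

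**(G2)** For all such sets with $j\le d(\mathcal Q)$, the vectors $\Delta(A_1),\dots,\Delta(A_j)$ are linearly independent.

*Step 2: waves of infinite size.* Consider a first wave with $\lambda=\infty$ and $\mu\ne\nu_1$. Let $\mathcal Q$ be the partition into level sets of $\rho[\cdot]$. Since $\mathcal P$ refines $\mathcal Q$, (G1) gives

$$|I|\le d(\mathcal P)\le d(\mathcal Q)<|X_1|.\tag{9}$$

By definition of $\mathcal Q$, we have $\sum_z\rho(z)\Delta(\{z\})=0$. If $\mu=0$, then $\rho$ is carried by $I$, and this relation contradicts (G2). So $\mu\neq0$. As $\Delta(X_1)=0$, we get

$$\sum_z\sigma_z\Delta(\{z\})=0,\qquad\sum_z(1-\sigma_z)\Delta(\{z\})=0.$$

Let $M\subset I$ be the set where $0<\sigma_z<1$. Let $J_1$ and $J_0$ be the sets where $\sigma_z=1$ and $\sigma_z=0$. If $J_1$ or $J_0$ were empty, one of the two relations would contradict (G2) on $M$. So both are nonempty.

The first relation now links $|M|+1$ sets that do not cover $X_1$. By (G2), $|M|\ge d(\mathcal Q)$. Together with (9), this shows that $M=I$, that $\mathcal P=\mathcal Q$, and that $|I|=d(\mathcal P)$. Moreover the vectors $\Delta(\{z\})$, $z\in I$, form a basis.

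*Step 3: exact equilibria.* Let $x^0$ be the parameter of the first wave. For $x$ near $x^0$ we define a first-stage strategy $\sigma^N(x)$.

If $\lambda=0$ or $\mu=\nu_1$, keep $\sigma$. By (G1), $I$ is empty.

If $0<\lambda<\infty$, the support $J$ of $\rho$ is contained in $I$, hence equal to $I$ by (G1). Put $\sigma_z^N(x)=x_z/(N\nu_1(z))$ on $I$, and $0$ elsewhere.

In the case of Step 2, let $p_C\in(0,1)$ be the exit probability on the cell $C$. These numbers are distinct. Keep $\sigma$ outside $I$, and choose its values on $I$ so that

$$p(\theta)-p(\theta_C)=x_\theta\sqrt{p_C(1-p_C)/N}\qquad(\theta\in C\setminus\{\theta_C\}).$$

This linear system has a unique solution, by Step 2. The solution tends to $\sigma$, so its entries lie in $(0,1)$ for large $N$. Also $\varphi_N(p(\theta))-\varphi_N(p(\theta_C))\to x_\theta$.

Let $w^N(x)$ be the vector of values of staying against $\sigma^N(x)$. It is continuous in $x$. Lemma 3.2, applied along convergent sequences of parameters, shows that $w^N\to w$ uniformly near $x^0$.

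If $I\neq\emptyset$, let $A$ be the derivative of $w_I$ at $x^0$. For each sufficiently small closed ball around $x^0$, the map $x\mapsto x-A^{-1}w_I^N(x)$ sends the ball into itself when $N$ is large. Brouwer's theorem gives points $x^N\to x^0$ with $w_I^N(x^N)=0$.

Outside $I$ the incentives are strict, and they remain so for large $N$. We have thus found exact equilibria. The convergence of beliefs and payoffs follows from Lemmas 3.2 and 3.3. $\square$

#### 3.2.5 Theorem 1.5

Let $f_\theta$ denote the rows of the table. Let $V(z)$ be the value of staying after the first payoff $z$, multiplied by $30$ times the probability of $z$. The states $(G,B,B')$ then have weights $(2,1,8)$ after $\alpha$, $(1,4,1)$ after $\beta$, and $(7,5,1)$ after $\gamma$.

The following bounds hold whatever the opponents do after stage 1. A player can do no better than if he learned the state at once, and no worse than by leaving at stage 2. Staying forever is worth $12$ in state $G$. Hence

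$$V(\alpha)\le24-2-24=-2,\qquad V(\gamma)\ge42-10-3=29,\qquad V(\beta)\le12-8-3=1.$$

The last bound is attained if the first wave reveals the state.

So players leave after $\alpha$ and stay after $\gamma$. If they leave with probability $q$ after $\beta$, then

$$p(G)=\frac{2+q}{10},\qquad p(B)=\frac{1+4q}{10},\qquad p(B')=\frac{8+q}{10}.$$

These three numbers are distinct, except that $p(G)=p(B)$ when $q=1/3$.

Let $P_G$ and $P_B$ be the laws of the first public observation, and let $d=\sum_k(P_G(k)-P_B(k))^+$. A player who stays at stage 2 earns from then on at most $6$ in state $G$, at most $-1$ in state $B$, and at most $0$ in state $B'$. Therefore

$$V(\beta)\le-5+\sum_{x,k}\big(6f_G(x)P_G(k)-4f_B(x)P_B(k)\big)^+\le-2+6d,\tag{10}$$

because $\sum_x(6f_G(x)-4f_B(x))^+=3$.

*(a)* In a continuum equilibrium, $q=1/3$ would give $d=0$ and $V(\beta)<0$, which forces $q=1$. So $q\ne1/3$ and the state is revealed. Then $V(\beta)=1$ and $q=0$. Conversely, $q=0$ followed by the full-information decisions is a continuum equilibrium.

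*(b)* Let $q=1/3+s/\sqrt N$ with $s\in[0,20]$. This is at most $1$ for $N\ge900$, and $\sqrt N(p(B)-p(G))=0.3\,s$.

If $s=0$, then $V(\beta)\le-2$ by (10).

If $s=20$, consider the following plan: stay forever if $k_1/N<(p(G)+p(B))/2$, and otherwise leave at stage 2. By Chebyshev's inequality, its probability of error in each state is at most $1/36$. So

$$V(\beta)\ge-5+6\cdot\tfrac{35}{36}-\tfrac{8+3}{36}>0.$$

Let $\mathcal A'$ be the set of plans, as in the proof of Lemma 3.5, that stay at stage 1 after every signal. A pair $(s,a)\in[0,20]\times\mathcal A'$ defines a strategy: play as above at stage 1, then follow $a$. The value $V(\beta)$ against this strategy is continuous in $(s,a)$, by the maximum theorem.

Associate with $(s,a)$ all pairs $(s',a')$ such that $s'$ minimizes $s'V(\beta)$ over $[0,20]$, and $a'$ is a best reply in $\mathcal A'$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point [Gli52].

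At the fixed point, $V(\beta)>0$ would force $s=0$, and $V(\beta)<0$ would force $s=20$. Both are impossible, so $V(\beta)=0$. The plan $a$ is optimal after each first signal, because payoffs add up over first signals. We therefore have an exact symmetric equilibrium.

By (10), $d\ge1/3$. On the other hand $p(G)\in[7/30,3/10]$, and Pinsker's inequality gives

$$d^2\le\frac{N\,(p(B)-p(G))^2}{2\,p(G)(1-p(G))}\le\frac{81}{322}\,s^2 .$$

Hence $s\ge1/2$, which proves the bounds in (b).

The equilibrium payoff is $(V(\beta)^++V(\gamma))/30$. Here $V(\beta)$ equals $0$ instead of $1$, and $V(\gamma)$ is at most its value under full revelation. So the loss is at least $1/30$.

Finally, the argument uses only strict inequalities, and the fact that $p(G)-p(B)$ changes sign at some $q\in(0,1)$. These properties survive small changes of the parameters. $\square$

## Appendix

### Proof of Lemma 3.2

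Part (a) is Poisson's limit theorem, combined with Scheffé's lemma.

For (b), fix $\theta$, and write $p=p_n(\theta)$ and $s_n=\sqrt{p(1-p)/n}$. We have $np(1-p)\to\infty$, so the local limit theorem of de Moivre and Laplace applies. It says that $\sqrt{np(1-p)}\,\mathbf P(k=j)$ tends to the standard Gaussian density at $x$ whenever $(j-np)/\sqrt{np(1-p)}\to x$. Hence the density of

$$V=\frac1{s_n}\Big(\frac{k+U}{n+1}-p\Big)$$

converges to the standard Gaussian density, locally uniformly.

Now $S-\varphi_n(p)=\Gamma_n(V)$, where $\Gamma_n(x)=\varphi_n(p+s_nx)-\varphi_n(p)$. This function is increasing and vanishes at $0$. With $u=p+s_nx$,

$$\Gamma_n'(x)=\sqrt{\frac{p(1-p)}{u(1-u)}}.$$

This tends to $1$ locally uniformly, since $s_n/p\to0$ and $s_n/(1-p)\to0$. So the density of $S-\varphi_n(p)$ converges pointwise to the standard Gaussian density.

By Scheffé's lemma, $S-c_n(\mathcal P(\theta))$ converges in total variation to $g(\theta)+\xi$. As the centres move apart, $C^*=\mathcal P(\theta)$ with probability tending to $1$. Finally, $Y$ determines $S$, which determines $k+U$. $\square$

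### Proof of Lemma 3.4

Cover $Z_t$ by finitely many open balls $O_j$ of radius $r\le\eta$. Choose a Borel partition $(A_j)$ with $A_j\subset O_j$. Each ball has positive $\nu_t$-measure. Put

$$u=\sum_j\rho(A_j)\frac{\mathbf 1_{O_j}}{\nu_t(O_j)},\qquad u'=\sum_\theta\Big(\rho[\theta]-\int L_t^\theta u\,d\nu_t\Big)D_\theta .$$

The functions $L_t^\theta$ are uniformly continuous. So we can choose $r$, independently of $\rho$, such that $|u'|\le\eta/2$. Then $\tilde\rho_\eta=(1-\eta)(u+u')+\eta$ has the required bounds and integrals. The measure $u\nu_t$ is obtained from $\rho$ by moving mass a distance at most $2\eta$, which gives the weak convergence. $\square$

### Proof of Lemma 3.5

We ignore the lotteries. A *plan* $a$ specifies, for each $t$ and each of the finitely many count histories $h_t$, a function $a_t(h_t,\cdot)\in L^\infty(\nu_t)$. This function is the probability of staying through stage $t$. The constraints are $1\ge a_1\ge a_2\ge\dots\ge0$ along each history. Every plan comes from a strategy. The set $\mathcal A$ of plans is convex, and it is compact for the product of the weak* topologies.

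Suppose that the opponents use $a$. In state $\theta$, the probability of each count history is a polynomial in finitely many of the numbers $\int a_t(h_t,\cdot)L_t^\theta\,d\nu_t$. The payoff of a plan $a'$ is

$$\sum_t\sum_{\theta,\,h_{t+1}}\mathbf P_a(\theta,h_{t+1})\int a_t'(h_t,z)\,L_t^\theta(z)\,r_t(\theta,z,y_{t+1})\,\nu_t(dz).$$

By (A2) the series converges uniformly. The payoff is therefore continuous in $(a',a)$, and it is affine in $a'$. The best-reply correspondence has a closed graph and nonempty convex values. On a compact convex subset of a locally convex space, such a correspondence has a fixed point [Gli52]. This fixed point is a symmetric Nash equilibrium. $\square$
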